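# The Cost of Separate Precisions in the Multi-Constraint Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cutting Plane method for *multiple instance learning on structured data* (MILSD) gives each of its two constraint sets its own precision. For fixed weights and bounded data, its published guarantee is $O(\epsilon^{-2})$ iterations, where $\epsilon$ is the smaller precision. The theory for one constraint set suggests that the true rate should be $O(\epsilon^{-1})$. This paper shows that the guarantee can be improved to $O(\epsilon^{-3/2})$ and no further. More generally, we consider $m$ sets of affine constraints with bounded gradients, with the relaxed problems solved exactly. For every choice of weights and precisions, we determine the worst-case number of iterations up to a factor $2^{O(m)}$. The costs of different sets can multiply, and for fixed weights the worst exponent is exactly $2-2^{1-m}$. When the label weight $C$ and the data radius $R$ satisfy $CR^2\ge10$, the rate $\epsilon^{-3/2}$ is attained on MILSD datasets with only $O(\log(1/\epsilon))$ bags, edges and features. On these datasets, loosening one precision makes the method polynomially slower.

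## 1 Introduction

The Cutting Plane method [4] solves a problem with a huge number of constraints by keeping a small working set and repeatedly adding the most violated constraint. It is a standard training algorithm for linear and structural SVMs [2, 3, 10].

Zhang, Liu, Si, Zhang and Lawrence [11] adapted it to multiple instance learning on structured data. Their algorithm, B-MILSD, uses the constrained concave-convex procedure (CCCP) to obtain a sequence of convex subproblems. Each subproblem has one constraint set for the labels and one for a graph on the bags. The two sets have separate precisions $\epsilon_1,\epsilon_2$, and a set receives a new constraint only when its own precision is violated. For fixed weights and bounded data, Theorem 3 of [11] bounds the number of iterations per subproblem by $O(\min\{\epsilon_1,\epsilon_2\}^{-2})$.

With a single set, the analogous $O(\epsilon^{-2})$ bound [2] was improved to $O(\epsilon^{-1})$ [3, 8, 9], and that rate is tight [7, 12]. It is natural to expect $O(\epsilon_1^{-1}+\epsilon_2^{-1})$ for two sets. We show that this is false.

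The correct answer has a simple description. Suppose that the constraints have gradients of norm at most $R$. To a set with weight $C_i$ and precision $\epsilon_i$, attach the interval $[\epsilon_i^2/R^2,\ C_i\epsilon_i]$. The ratio of its endpoints, $C_iR^2/\epsilon_i$, is the usual iteration bound for that set alone. Two such intervals can be placed in three ways. (1) If they are nested, the worst-case cost is the larger of the two individual costs. (2) If they are disjoint, it is their *product*. (3) If they overlap, it is the product with the common part counted once.

In this paper, we prove that for any number $m$ of sets, the logarithm of the worst-case cost equals the logarithmic length of the union of the intervals, up to an additive $O(m)$ (Theorems 1 and 2). The lower bound makes the method count in binary. Fine sets increment the low bits, and coarse sets stay just inside their precisions until a carry is needed. For fixed weights with $CR^2\ge10$, and under a mild smallness condition on the precisions, we then realize the two-set construction with the hinge loss and the graph term of B-MILSD (Theorem 3). The resulting dataset needs $O(\epsilon^{-1})$ iterations with precisions $(\epsilon,\epsilon)$, but $\Omega(\epsilon^{-3/2})$ with the weaker requirement $(\sqrt\epsilon,\epsilon)$.

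## 2 Methodology

### 2.1 Problem Statement and Notation

Let $\mathcal A_1,\dots,\mathcal A_m$ be finite sets of affine functions, called *cuts*, on a Euclidean space. Each set contains the zero function, and every cut has a gradient of norm at most $R$. Given weights $C_i>0$, the problem is

$$
\min_{w,\xi}\ \frac12\|w\|^2+\sum_{i=1}^m C_i\xi_i\qquad s.t.\quad \forall i,\ \forall a\in\mathcal A_i,\quad a(w)\le\xi_i. \tag{1}
$$

Write $f_i=\max_{a\in\mathcal A_i}a$. The *relaxed problem* replaces each $\mathcal A_i$ by a working set $\Omega_i$. Table 1 gives the method, which for $m=2$ is the inner loop of [11]. The number of iterations is the number of relaxed problems solved.

Table 1: The multi-constraint Cutting Plane method

| **Input:** sets $\mathcal A_i$, weights $C_i$, precisions $\epsilon_i>0$. |
|---|
| 1. Set $\Omega_i=\{0\}$ for all $i$. |
| 2. Solve the relaxed problem exactly to get $(w,\xi)$. |
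| 3. If $f_i(w)\le\xi_i+\epsilon_i$ for all $i$, return $w$. |
| 4. For each $i$ with $f_i(w)>\xi_i+\epsilon_i$, add to $\Omega_i$ a cut of $\mathcal A_i$ that is largest at $w$. Go to step 2. |

We will use the following standard optimality test.

**(KKT)** Suppose that $a(w)\le0$ for all working cuts, and that $w+\sum_a\lambda_a\nabla a=0$ for multipliers $\lambda_a\ge0$ supported on working cuts with $a(w)=0$. If the multipliers in each $\Omega_i$ sum to at most $C_i$, then $(w,0)$ is the unique solution of the relaxed problem.

Indeed, the objective at any feasible $(w',\xi')$ is at least $\frac12\|w'\|^2+\sum_a\lambda_aa(w')$. This expression has its unique minimum, $\frac12\|w\|^2$, at $w$.

### 2.2 Formulation

Put $\eta_i=C_i\epsilon_i$ and define

$$
U=\bigcup_{i=1}^m\left[\frac{\epsilon_i^2}{R^2},\ \eta_i\right],\qquad \Lambda=\exp\int_U\frac{dx}{x}, \tag{2}
$$

where an interval is empty if its endpoints are in the wrong order. Let $N^*$ be the worst-case number of iterations over all problems (1), in any dimension, with the given $R$, $C_i$ and $\epsilon_i$. The next two subsections prove that

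$$
2^{-21m}\Lambda\ \le\ N^*\ \le\ 2^{10m}\Lambda .
$$

The substitution $w\mapsto w/R$ turns $R$ into $1$ and $C_i$ into $C_iR^2$. It changes neither $\Lambda$ nor the number of iterations, so we take $R=1$ in the lower bounds.

### 2.3 Upper Bound

At iteration $s$, let $f_i^s$ be the maximum of the cuts in $\Omega_i$, and let $\Phi_s=\frac12\|\cdot\|^2+\sum_iC_if_i^s$. Its minimizer is $w_s$, and its minimum $J_s$ is nondecreasing in $s$. The weighted violation of set $i$ is $V_i^s=C_i\big(f_i(w_s)-f_i^s(w_s)\big)$. Set $i$ receives a cut exactly when $V_i^s>\eta_i$.

We start with the line search estimate used in [2, 10, 11].

**Lemma 1:** If set $i$ receives a cut at iteration $s$, then
$$J_{s+1}-J_s\ \ge\ \min\left\{\frac{V_i^s}2,\frac{(V_i^s)^2}{8C_i^2R^2}\right\}\ \ge\ \kappa_i:=\min\left\{\frac{\eta_i}2,\frac{\epsilon_i^2}{8R^2}\right\}.$$

**Proof:** Choose subgradients $p_l\in\partial f_l^s(w_s)$ with $w_s+\sum_lC_lp_l=0$. Bound each $f_l^{s+1}$ from below by the corresponding tangent of $f_l^s$. For $l=i$, mix this tangent with the new cut $a$, giving $a$ weight $\lambda\in[0,1]$. Then
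$$\Phi_{s+1}(w_s+x)\ge J_s+\tfrac12\|x\|^2+\lambda V_i^s+\lambda C_i(\nabla a-p_i)^Tx\ge J_s+\lambda V_i^s-2\lambda^2C_i^2R^2 .$$
Take $\lambda=\min\{1,V_i^s/(4C_i^2R^2)\}$. ∎

**Theorem 1:** The method terminates within $2^{10m}\Lambda$ iterations.

**Proof:** *Enlarging the intervals.* Let $W(x)=\sum_{l:\eta_l\le x}\eta_l$ and $U'=\bigcup_i[\kappa_i,2W(\eta_i)]$. We measure sets by $dx/x$. Each $[\kappa_i,\eta_i]\setminus U$ has measure at most $\ln8$. Every point of $\bigcup_i[\eta_i,2W(\eta_i)]$ satisfies $x\le2W(x)$, so this union has measure at most $\int_0^\infty2W(x)x^{-2}dx=2m$.

List the components of $U'$ from left to right as $[\alpha_k,\beta_k]$, $k=1,\dots,p$, where $p\le m$. Put $\alpha_{p+1}=\infty$ and $\Pi_k=\prod_{l\le k}\beta_l/\alpha_l$. We have shown that $\Pi_p\le(8e^2)^m\Lambda$.

Fix any finite initial part of the run. Let $N(x)$ be the largest number of consecutive iterations in it whose first and last values of $J$ differ by less than $x$. Lemma 1 gives $N(\alpha_1)=1$. Splitting a range of values into pieces of length $\alpha_k$ gives

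$$
N(\beta_k)\le2(\beta_k/\alpha_k)\,N(\alpha_k). \tag{3}
$$

*Crossing a gap.* We claim that a gap between components, however long, has only an additive cost:

$$
N(\alpha_{k+1})\le N(\beta_k)+4m^3\Pi_k . \tag{4}
$$

Consider iterations $s,\dots,s'$ with $J_{s'}-J_s<\alpha_{k+1}$. By Lemma 1, only the sets in $I=\{i:\kappa_i\le\beta_k\}$ receive cuts at iterations $s,\dots,s'-1$. For $i\in I$, the whole interval $[\kappa_i,2W(\eta_i)]$ lies in one of the first $k$ components. Hence $2\sum_{i\in I}\eta_i\le\beta_k$. Moreover, if $G=\max_{i\in I}C_iR$ is attained at $i$, then

$$
\frac{G^2}{\beta_k}\le\frac{C_i^2R^2}{2\eta_i}=\frac{\eta_iR^2}{2\epsilon_i^2}\le\frac{\eta_i}{16\kappa_i}\le\frac{\Pi_k}{16}. \tag{5}
$$

For $r,r'$ in this window, $\Phi_r-\Phi_{r'}$ is $2mG$-Lipschitz. Strong convexity gives
$$\|w_r-w_{r'}\|^2\le(\Phi_r-\Phi_{r'})(w_{r'})-(\Phi_r-\Phi_{r'})(w_r),$$
so $\|w_r-w_{r'}\|\le2mG$. Suppose that set $i$ received a cut $a$ at an iteration $r'<r$ of the window. The function $f_i-a$ is $2R$-Lipschitz and vanishes at $w_{r'}$, so

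$$
V_i^r\le4mG^2. \tag{6}
$$

Put $\Delta_r=J_{s'}-J_r$. At most $N(\beta_k)$ iterations of the window have $\Delta_r<\beta_k$. At each of the others,
$$\beta_k\le\Delta_r\le\Phi_{s'}(w_r)-J_r\le\sum_{i\in I}V_i^r .$$
The sets that receive no cut contribute at most $\beta_k/2$ to this sum. So some set $i$ receives a cut and has $V_i^r\ge\Delta_r/(2m)$.

In at most $m$ of these iterations, this is the first cut of that set within the window. Let $\nu$ be the number of the remaining ones. In each of them, (6) and Lemma 1 give
$$\Delta_r-\Delta_{r+1}\ge\frac{(V_i^r)^2}{8mG^2}\ge\frac{\Delta_r^2}{32m^3G^2}.$$
Each of the first $\nu-1$ therefore raises $1/\Delta_r$ by at least $1/(32m^3G^2)$, and $1/\Delta_r\le1/\beta_k$ still holds at the last one. By (5), $\nu\le1+2m^3\Pi_k$. Since $m+1\le2m^3\Pi_k$, this proves (4).

*Conclusion.* By (3) and (4), $X_k=N(\alpha_{k+1})/\Pi_k$ satisfies $X_0=1$ and $X_k\le2X_{k-1}+4m^3$. Thus
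$$N(\infty)\le5m^3\,2^m(8e^2)^m\Lambda\le2^{10m}\Lambda ,$$
using $5m^3\le8^m$ and $16e^2<2^7$. ∎

### 2.4 Lower Bound with a Binary Counter

Identify $s\in\{0,1\}^d$ with the integer $\sum_js_j2^{j-1}$. The construction starts from the cover inequalities $\sum_{j:r_j=0}t_j\ge1$, which describe lexicographic orders [1, 6]. With rapidly increasing costs, the cheapest $t\ge0$ that satisfies them for all $r<s$ is $t=s$. A method that discovers one inequality at a time thus counts in binary. The weight $C_i$ limits the number of bits that set $i$ can support, so we divide the bits among the sets.

**Assigning the bits.** Let $R=1$ and order the sets so that $\epsilon_1\le\dots\le\epsilon_m$. Remove from the $i$-th interval in (2) all the earlier ones. What remains is either empty or an interval with endpoints $x_i\ge\epsilon_i^2$ and $\eta_i$. The nonempty remainders partition $U$ from left to right. Put
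$$d_i=\max\{0,\lfloor\log_2(\eta_i/x_i)\rfloor-20\},$$
with $d_i=0$ for an empty remainder, and let $d=\sum_id_i$. Then

$$
2^{-21m}\Lambda\le2^d\le\Lambda. \tag{7}
$$

We may assume $d\ge1$, since every run has at least one iteration. Call set $i$ an *owner* if $d_i>0$. Distribute the bits $1,\dots,d$ in order, so that owner $i$ gets $d_i$ consecutive bits starting at $\ell_i$. If $j$ is the $k$-th bit of owner $i$, define
$$\sigma_j=32\sqrt{x_i}\,(4/3)^k,\qquad c_j=2c_{j-1}+\sigma_j^2\quad(c_0=0),\qquad b_j=c_j/\sigma_j .$$
By induction,

$$
\sum_{l\le j}(c_l+\sigma_l^2)=2c_j. \tag{8}
$$

**Lemma 2:** For every owner $i$ and every bit $j$ that it owns,
$$c_j\le\frac{\eta_i}{64},\qquad b_j\ge32\epsilon_i,\qquad\sum_{l\text{ owned by }i}b_l\le2^{-10}C_i,\qquad\epsilon_i\sum_{l=\ell_i}^d\frac1{\sigma_l}\le\frac1{10}.$$

**Proof:** Assume inductively that $c_{\ell_i-1}\le x_i$. Since $\sum_{k\ge1}(8/9)^k=8$, the $k$-th bit satisfies
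$$c_j\le2^k(1+8\cdot32^2)x_i\le2^{14+k}x_i\le\eta_i/64 .$$
The next owner $i'$ has $x_{i'}\ge\eta_i\ge2^{20}x_i$, which continues the induction.

Next, $32\epsilon_i\le\sigma_j\le b_j\le2^{9+k}\sqrt{x_i}$. The upper bounds sum to at most $2^{10+d_i}\sqrt{x_i}\le2^{-10}\eta_i/\sqrt{x_i}\le2^{-10}C_i$. The last quantity in the lemma is at most $\frac3{32}\sum_{l\ge0}2^{-10l}<\frac1{10}$. ∎

**Start-up cuts.** Each bit $j$ also has a *keeper* $\pi(j)$, the set that will enforce $t_j\ge0$. Choose
$$D_j\in[\,2b_j+8\epsilon_{\pi(j)},\ 2b_j+9\epsilon_{\pi(j)}\,]$$
so that the $2d$ numbers $(D_j+b_j)/4$ and $(D_j-b_j)/8$ are distinct. We allow any choice of keepers with

$$
\sum_{j:\pi(j)=i}D_j\le C_i/10\qquad\text{for all }i. \tag{9}
$$

If every bit is kept by its owner, then $D_j\le3b_j$, and (9) follows from Lemma 2.

The variable is $y=(u,v)\in\mathbb R^{2d}$. Define
$$t_j=\frac{u_j-b_jv_j/D_j}{\sigma_j},\qquad P_j=\frac{b_j+D_j-u_j-v_j}4,\qquad Q_j=\frac{D_j-v_j}4 .$$
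We call $P_j,Q_j$ the *start-up cuts*. When $v_j=D_j$, we have $u_j=b_j+\sigma_jt_j$ and $P_j=-\sigma_jt_j/4$.

**Counting cuts.** Put $K=7d^32^d$ and $T_i=6d^3-K2^{1-\ell_i}$, and let
$$\chi_k(t)=\tfrac12+3d^2t_k-\sum_{j<k}(1-t_j),\qquad\psi(t)=-K\sum_{j=1}^d2^{-j}(1-t_j),\qquad Z=M\sum_{j=1}^d(D_j-v_j).$$
On $\{0,1\}^d$, the function $\chi_k$ is never zero. It is positive exactly when bit $k$ is one or all bits below $k$ are one. For $j=1,\dots,d$, define the affine functions
$$g_0=1+\delta(\psi(t)-Z),\qquad g_j=\delta(1-Z)-t_j,\qquad g_{d+j}=\delta(\chi_j(t)-Z).$$
We first choose $M$ large and then $\delta>0$ small. For an owner $i$, put $\rho_i=\epsilon_i/(1+\delta T_i)$ and

$$
f_i=\max\big\{0,\ \rho_ig_0,\ P_j,\ Q_j\ \ (\pi(j)=i)\big\}+\sum_{j=\ell_i}^{2d}\max\{0,\rho_ig_j\}. \tag{10}
$$

For any other set, omit all the $g$'s. Each maximum in (10) is a *term*, and the first is the *main term*. The set $\mathcal A_i$ consists of all sums that take one function from each term.

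Since $\|\nabla t_j\|\le2/\sigma_j$, Lemma 2 shows that the largest gradient norms of the terms add up to at most $\sqrt2/4+1/5+O(\delta)<1$. So this is a problem of the form (1) with $R=1$.

**Lemma 3:** For large $M$ and small $\delta$, the method adds all the start-up cuts before any other cut. Until it has added them all, every iterate satisfies (KKT) and has $g_1,\dots,g_{2d}<0$.

**Proof:** Say that bit $j$ is in state 0, 1 or 2 if the working sets contain neither of its start-up cuts, only $P_j$, or both. Suppose that every bit is in one of these states and that no other cut has been added. Then the solution has
$$(u_j,v_j)=(0,0),\qquad\left(\tfrac{b_j+D_j}2,\tfrac{b_j+D_j}2\right),\qquad(b_j,D_j)$$
in the three states respectively. To verify (KKT), give $P_j$ the multiplier $2(b_j+D_j)$ in state 1, and give $P_j,Q_j$ the multipliers $4b_j,\ 4(D_j-b_j)$ in state 2. The total for bit $j$ is at most $4D_j$, which (9) permits.

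There are finitely many such points, and they do not depend on $M$ or $\delta$. All of them have $t\ge0$. Unless every bit is in state 2, they also have $\sum_j(D_j-v_j)>0$. Choose $M$ so that, at all these unfinished points, $Z$ exceeds $1$, every $\chi_k(t)$, and every $\psi(t)-T_i$. Then $g_1,\dots,g_{2d}<0$ and $\rho_ig_0<\epsilon_i$ there.

In state 0, we have $P_j=(D_j+b_j)/4>Q_j>\epsilon_{\pi(j)}$. In state 1, we have $P_j=0$ and $Q_j=(D_j-b_j)/8>\epsilon_{\pi(j)}$. In state 2, both vanish. Hence a set that keeps an unfinished bit has a unique largest cut, and adding it advances one bit by one state. The other sets receive nothing. ∎

For $r\in\{0,1\}^d$, define
$$h_r=g_0+\sum_{j:r_j=0}g_j+\sum_{k:\chi_k(r)>0}g_{d+k}.$$
When $v=D$, this becomes

$$
h_r=1-\sum_{j:r_j=0}t_j+\delta\varphi_r(t),\qquad\varphi_r(t)=\psi(t)+|\{j:r_j=0\}|+\sum_{k:\chi_k(r)>0}\chi_k(t). \tag{11}
$$

Say that $r$ *carries into* owner $i$ if all bits of $r$ below $\ell_i$ are one. In *configuration* $s$, each $\Omega_i$ consists of zero, the start-up cuts kept by $i$, and, if $i$ is an owner, the cuts $\rho_ih_r$ for all $r<s$ that carry into $i$. By Lemma 3, the method reaches configuration $0$.

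**Lemma 4:** For small $\delta$ and every $s\in\{0,1\}^d$, the solution $y^s$ in configuration $s$ satisfies (KKT). It has $v=D$, $t_j=0$ if $s_j=0$, and $t_j=1+O(\delta)$ if $s_j=1$.

**Proof:** For each $k$ with $s_k=1$, let $r(k)$ agree with $s$ above $k$, have a zero at $k$, and have ones below $k$. Then $r(k)<s$, and $r(k)$ carries into the owner of $k$. Consider the $2d$ equations

$$
Q_j=0\ \ (\text{all }j),\qquad P_j=0\ \ (s_j=0),\qquad h_{r(k)}=0\ \ (s_k=1). \tag{12}
$$

At $\delta=0$, their unique solution is $v=D$, $t=s$, so their gradients form a basis. For small $\delta$ they therefore have a unique solution $y^s$, which has the stated form. The multipliers that express $-y^s$ in this basis depend continuously on $\delta$.

*Multipliers.* It suffices to check, at $\delta=0$, that the multipliers are strictly positive and strictly within their budgets. Call them $\nu_j^Q$, $\nu_j^P$ and $\lambda_k$, with $\nu_j^P=0$ if $s_j=1$. Let $F_j$ be the sum of those $\lambda_k$ for which $r(k)_j=0$. Stationarity in $u_j$ and $v_j$ reads
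$$b_j+\sigma_js_j=\frac{\nu_j^P}4+\frac{F_j}{\sigma_j},\qquad D_j=\frac{\nu_j^P+\nu_j^Q}4-\frac{F_jb_j}{\sigma_jD_j}.$$
If $s_j=1$, then $F_j=\lambda_j$, so $\lambda_j=c_j+\sigma_j^2>0$. If $s_j=0$, then by (8),
$$F_j=\sum_{k<j,\ s_k=1}\lambda_k\le2c_{j-1}<c_j,$$
so $\nu_j^P=4(c_j-F_j)/\sigma_j\in(0,4b_j]$. In both cases $0\le F_j/\sigma_j\le2b_j\le D_j$. Hence $\nu_j^P+\nu_j^Q\in[4D_j,6D_j]$, and $\nu_j^Q>0$.

We place the multiplier $\lambda_k/\rho_i$ on the cut $\rho_ih_{r(k)}$ of the owner $i$ of $k$. By (8), (9) and Lemma 2, the total in set $i$ at $\delta=0$ is at most $\frac6{10}C_i+\frac1{32}C_i<C_i$.

*Feasibility.* The start-up cuts hold because $v=D$ and $t\ge0$. Let $r<s$, and let $k$ be the highest bit where they differ. Then $s_k=1$, and $r$ agrees with $r(k)$ on all bits $\ge k$. If $r=r(k)$, then $h_r(y^s)=0$. Otherwise, (11), (12) and $t\ge0$ give
$$h_r(y^s)=h_r(y^s)-h_{r(k)}(y^s)\le\delta\big(\varphi_r(s)-\varphi_{r(k)}(s)+O(\delta)\big).$$

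For $l>k$, the numbers $\chi_l(r)$ and $\chi_l(r(k))$ have the same sign, since both strings have the same bit $l$ and a zero at $k$. For $l\le k$, we have $\chi_l(r(k))>0$. Also $\chi_k(r)<0$, since $r$ has a zero at $k$ and another below $k$. Using $\chi_k(s)\ge3d^2-d$ and $\chi_l(s)\ge-d$ for $l<k$, we obtain
$$\varphi_r(s)-\varphi_{r(k)}(s)\le d-(3d^2-d)+d(d-1)<0 .$$
So $h_r(y^s)<0$ for small $\delta$. There are finitely many pairs $(r,s)$, so one $\delta$ serves for all of them. ∎

**Theorem 2:** For all $m$, $R$, $C_i$ and $\epsilon_i$, there is a problem (1) on which the method takes at least $2^{-21m}\Lambda$ iterations.

**Proof:** Use the construction above, with any keepers that satisfy (9). By (7), it suffices to show that configuration $s$ is followed by configuration $s+1$ whenever $s<2^d-1$.

At $y^s$, the start-up cuts are nonpositive and $g_0>0$. For $1\le j\le d$, the function $g_j$ equals $\delta$ if $s_j=0$ and is negative if $s_j=1$. The function $g_{d+k}$ has the sign of $\chi_k(s)$. Thus a set that is not an owner has $f_i(y^s)=0$, while an owner has
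$$f_i(y^s)\le\rho_ih_s(y^s)=\epsilon_i\,\frac{1+\delta\varphi_s(s)+O(\delta^2)}{1+\delta T_i}.$$
If $s$ carries into $i$, equality holds and $\rho_ih_s$ is the unique largest cut.

By (11), $0\le\varphi_s(s)-\psi(s)\le5d^3$. If $s$ carries into $i$, then
$$\varphi_s(s)\ge\psi(s)\ge-K(2^{1-\ell_i}-2^{-d})=T_i+d^3 .$$
If it does not, then $s$ has a zero below $\ell_i$, and
$$\varphi_s(s)\le-K2^{1-\ell_i}+5d^3=T_i-d^3 .$$
All slacks are zero. So for small $\delta$, the sets that receive a cut are exactly the owners into which $s$ carries, and each receives $\rho_ih_s$. The owner of bit 1 is always among them. The result is configuration $s+1$. ∎

### 2.5 Analysis and Discussions

The argument in [11] divides the whole range of the objective by the smallest possible increment. In effect, it charges for every scale between the two. Theorem 1 shows that, up to the factor $2^{O(m)}$, only the scales in $U$ have to be paid for. Theorem 2 shows that all of those do.

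Lemma 1 follows [2, 10, 11], and the recursion for $1/\Delta_r$ is the device behind the one-set $O(1/\epsilon)$ bounds [3, 8, 9]. The new step is (4), which applies this recursion to the fine sets while the coarse ones are frozen.

The closest lower bounds are those of Saha, Zhang and Vishwanathan [7, 12]. They concern one constraint set and give $\Omega(1/\epsilon)$. The link between cover inequalities, lexicographic orders and superincreasing sequences comes from the study of knapsack polytopes [1, 6]. Forcing an algorithm through all vertices of a deformed cube goes back to Klee and Minty [5]. Our construction shares one such cube among several constraint sets and uses their stopping tests to time the carries.

The lower bound concerns the method of Table 1 in exact arithmetic, and does not apply to arbitrary algorithms for (1). The hard problem depends on the precisions, and its coarse violations lie close to their thresholds. It describes the worst case rather than typical data.

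## 3 Applications

### 3.1 B-MILSD Datasets

In a CCCP subproblem of B-MILSD (problem (3) in [11]), each bag $\mathbf B_p$ has a fixed *witness* $\mathbf B_p^*$. This is its highest scoring instance under the previous classifier. Set 1, the label set, has weight $C$ and
$$f_1(w)=\frac1n\sum_{p=1}^n\max\{0,\ 1-Y_pw^T\mathbf B_p^*\}.$$
Set 2, the graph set, has weight $\mu$ and
$$f_2(w)=\frac1{|E|}\sum_{(p,q)\in E}\max\left\{0,\ \max_k\frac{w^T\mathbf B_{pk}}{\sqrt{\deg p}}-\frac{w^T\mathbf B_q^*}{\sqrt{\deg q}},\ \max_k\frac{w^T\mathbf B_{qk}}{\sqrt{\deg q}}-\frac{w^T\mathbf B_p^*}{\sqrt{\deg p}}\right\},$$
where the degrees are at least one. A cut takes one affine function from each summand. The most violated cut takes a largest one if it is positive, and zero otherwise.

Here $\epsilon_1,\epsilon_2\in(0,1]$ may be in either order. Write $\epsilon_{\min}$ and $\epsilon_{\max}$ for the smaller and the larger, and let
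$$\Lambda_0=\min\left\{\frac1{\epsilon_1\epsilon_2},\ \frac{\epsilon_{\max}}{\epsilon_{\min}^2}\right\}.$$

**Theorem 3:** Fix $C,\mu,R>0$, and consider datasets whose instances have norm at most $R$.

(a) Every CCCP subproblem of B-MILSD takes $O(\Lambda_0)$ Cutting Plane iterations.

(b) If $CR^2\ge10$, there is a constant $\gamma>0$ with the following property. Whenever $\epsilon_1$, $\epsilon_2$ and $\epsilon_2\ln(1/\epsilon_1)$ are at most $\gamma$, there are a dataset and an initial classifier for which the first subproblem takes at least $\gamma\Lambda_0$ iterations. The numbers of bags, instances per bag, edges and features are all $O(\log(1/\epsilon_{\min}))$.

**Proof:** For the intervals $[\epsilon_1^2,\epsilon_1]$ and $[\epsilon_2^2,\epsilon_2]$, formula (2) gives $\Lambda_0$. Multiplying the endpoints by constants changes it by at most a constant factor. All cuts have gradients of norm at most $2R$, so (a) follows from Theorem 1.

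For (b), rescale so that $R=1$ and $C\ge10$. Fix a small $\theta>0$ that depends only on $\mu$. Below, the constants in $O(\theta)$ and $O(\theta^2)$ are absolute.

*An auxiliary problem.* Apply Section 2.4 to two sets with weights $\theta^4$ and precisions $\epsilon_i/\theta^2$, letting the graph set keep every bit. By (7), $2^d=\Omega(\Lambda_0)$ and $d\le\log_2(1/(\epsilon_1\epsilon_2))$. We may again assume $d\ge1$. For small $\gamma$, we have $\epsilon_i\le\theta^2/4$ and $d\epsilon_2\le\theta^6/100$. Thus
$$\sum_jD_j\le2^{-8}\theta^4+9d\epsilon_2/\theta^2\le\theta^4/10,$$
which is (9).

Now multiply all functions by $\theta^2$, and use weights $\theta^2$ and precisions $\epsilon_i$. The iterates do not change. We consider this auxiliary run up to configuration $2^d-1$. Its (KKT) multipliers total at most $\theta^2$ in each set, so its iterates satisfy $\|y\|\le2\theta^4\le1$.

Define the *size* of an affine function $g$ as $|g(0)|+\|\nabla g\|$, and the size of a term as the largest size in it. Before the multiplication, the main term has size at most $1/2$, and the other terms have total size at most $1/5+O(\delta)$. Afterwards, the sizes in each set therefore total at most $\theta^2$.

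*Two extra features.* Let $w=(z_1,z_2,y)$, and define the linear functions
$$S(w)=\theta z_1/2-z_2,\qquad\hat g(w)=g(0)z_1/2+\nabla g^Ty .$$
On the affine subspace $\mathcal L=\{z_1=2,\ z_2=\theta\}$, we have $S=0$ and $\hat g(w)=g(y)$.

We turn sums into averages by *replication*. If $k$ nonnegative numbers $\zeta_l$ have sum at most $\zeta$, then the integers $n_l=1+\lfloor k\zeta_l/\zeta\rfloor$ have a sum $n'\le2k$ and satisfy $(n'/n_l)\zeta_l\le2\zeta$.

*Labeled bags.* Every auxiliary label term has the form $\max\{0,g\}$. Let $\mathcal G$ list these functions $g$, together with one more function $g_*$ chosen so that the list sums to the constant $-2\theta^2$. The sizes in $\mathcal G$ total at most $4\theta^2$, and $g_*(y)<0$ whenever $\|y\|\le1$. Replication gives multiplicities $n_g$ with sum $n'$.

Create $n=2n'$ labeled bags with one instance each. We specify a bag by its margin $Yw^T\mathbf B$, so the labels can be arbitrary. There are $n'$ *anchors* with margin $z_1/2$. For each $g\in\mathcal G$, there are $n_g$ bags with margin
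$$z_1/2+S/2-(n/n_g)\,\hat g .$$
All these instances have norm at most $1/\sqrt2+O(\theta)<1$. The cut that selects exactly the anchors is $A=\frac12(1-z_1/2)$.

*Edges.* In each auxiliary graph term, replace every function $g$ other than zero by $\hat g+\delta'S$, where $\delta'>0$ is small and $(2d+1)\delta'\le\theta^2$. Also insert $S/8$ into the main term. The sizes now total at most $1/2$. Replicate the terms, so that term $\tau$ has $n_\tau$ copies and there are $|E|$ copies in total.

For each copy, create an isolated undirected edge between two new unlabeled bags. One bag is $\{0\}$. The other contains $0$ and the gradients of the functions in $\tau$, multiplied by $|E|/n_\tau$. These instances have norm at most $1$.

Start CCCP at $(z_1,z_2,y)=(0,1,0)$. Every nonzero unlabeled instance then has a negative score, so the witnesses of all unlabeled bags are $0$. Hence $f_2$ is exactly the sum of the modified terms. The numbers of bags, instances per bag, edges and features are $O(d)$.

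*The first two iterations.* At $w=0$, the graph loss is zero. The label set receives the cut that selects all bags,
$$A_0=1-z_1/2-S/4-\theta^2z_1 .$$
The next iterate is the point of least norm with $A_0=0$, since its multiplier is $16/5+O(\theta)<C$. It has $y=0$ and $(z_1,z_2)=(8/5,-4/5)+O(\theta)$.

At this point the anchors have margin $4/5+O(\theta)$, and all other labeled bags have margin $6/5+O(\theta)$. So the label set receives $A$, with violation $1/10+O(\theta)>\epsilon_1$.

By Lemma 3, the functions $g$ outside the main graph term have $g(0)<0$. Their modified versions are thus negative at this iterate when $\delta'$ is small. In the main term, $S/8=1/10+O(\theta)>\epsilon_2$, while all other functions are $O(\theta^2)$. So the graph set receives $S/8$.

*The remaining iterations.* We show by induction that the method now follows the auxiliary run inside $\mathcal L$. The hypothesis is that, apart from zero, $A_0$, $A$ and $S/8$, the working sets contain exactly one *lift* of each cut $a$ added so far in the auxiliary run. A lift has the form
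$$\hat a+\omega(2A-S/2)\quad\text{(label set)},\qquad\hat a+\omega S\quad\text{(graph set)},\qquad0\le\omega\le1 .$$

Let $y$ be the current auxiliary iterate, and let $w=(2,\theta,y)$. At $w$, each lift equals $a(y)$, while $A=S=0$ and $A_0=-2\theta^2$. So all working cuts are nonpositive. Give the lifts their auxiliary multipliers. This yields stationarity in $y$ and contributes $O(\theta^2)$ in $z_1$ and $z_2$. With multipliers $\nu_A$ and $\nu_S$ on $A$ and $S/8$, the two remaining equations are
$$2-\nu_A/4+\theta\nu_S/16+O(\theta^2)=0,\qquad\theta-\nu_S/8+O(\theta^2)=0 .$$
Their solution, $\nu_S=8\theta+O(\theta^2)$ and $\nu_A=8+O(\theta^2)$, is positive. The label multipliers total $8+O(\theta^2)<C$, and the graph multipliers total $8\theta+O(\theta^2)<\mu$. By (KKT), $w$ is the iterate and both slacks are zero.

At $w$, a bag associated with $g$ has margin below $1$ exactly when $g(y)>0$. The anchors and the bags of $g_*$ are not selected. Each graph function has its auxiliary value, and $S/8=0$. Both violations therefore equal the auxiliary ones. Every cut added in the auxiliary run is the unique largest cut of its set, so the method adds its lift. This completes the induction, and the run has at least $2^d=\Omega(\Lambda_0)$ iterations. ∎

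### 3.2 Choosing the Two Precisions

Table 2 compares Theorem 3 with the earlier guarantee. The entries are the same if the two precisions are exchanged.

Table 2: Iterations per subproblem as $\epsilon_2=\epsilon\to0$, for fixed $C,\mu,R$ with $CR^2\ge10$

| $\epsilon_1$ | $\epsilon$ | $\epsilon^{3/4}$ | $\epsilon^{1/2}$ | $\epsilon^{1/4}$ |
|---|---|---|---|---|
| Bound in [11] | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Worst case | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-5/4})$ | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-5/4})$ |

Take the dataset of Theorem 3(b) for the precisions $(\sqrt\epsilon,\epsilon)$. Its first subproblem needs $\Omega(\epsilon^{-3/2})$ iterations. By Theorem 3(a), the same subproblem needs only $O(\epsilon^{-1})$ iterations with precisions $(\epsilon,\epsilon)$. Asking for a more accurate solution thus reduces the count by a factor $\Omega(\epsilon^{-1/2})$.

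In general, the multiplication can be avoided by tightening the precisions until all the products $C_i\epsilon_i$ equal $\eta=\min_i\eta_i$. The intervals in (2) are then nested, and $\Lambda=\max\{1,\max_iC_i^2R^2/\eta\}$.

### 3.3 More Than Two Constraint Sets

**Theorem 4:** Fix $m$, $R$ and the weights. As $\epsilon\to0$, the worst-case number of iterations over all problems (1) and all precisions in $[\epsilon,1]$ is
$$\Theta\big(\epsilon^{-(2-2^{1-m})}\big).$$

**Proof:** By Theorems 1 and 2, it suffices to maximize $\Lambda$. Up to a constant factor, we may take $C_i=R=1$. Let $L=\ln(1/\epsilon)$ and $L_i=\ln(1/\epsilon_i)$. Then $\ln\Lambda$ is the length of $V=\bigcup_i[L_i,2L_i]\subseteq[0,2L]$. Since $1/x$ is decreasing,
$$\ln\frac{2L}{2L-\ln\Lambda}\le\int_V\frac{dx}x\le m\ln2 .$$
Hence $\ln\Lambda\le(2-2^{1-m})L$. Equality holds for $\epsilon_i=\epsilon^{2^{1-i}}$, where the intervals are adjacent. ∎

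Thus no exponent below $2$ is valid for every number of sets. In fact, with $C_i=R=1$ and $m=\lceil\log_2\log_2(1/\epsilon)\rceil+1$, the same precisions give $\Lambda\ge\epsilon^{-2}/2$. Theorem 2 then yields at least $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$ iterations.

## 4 Conclusions

This paper determines the worst-case cost of the multi-constraint Cutting Plane method for all weights and precisions, up to a factor that depends only on the number of sets. For B-MILSD with fixed parameters and $CR^2\ge10$, the exponent $2$ in the original guarantee can be lowered to $3/2$ and no further, even on datasets of polylogarithmic size. With $m$ general constraint sets, the exponent is $2-2^{1-m}$. It remains open whether the multiplication of costs survives random perturbations of the data or of the precisions.
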